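# Self-Excitation of RISE Control: Exact Mass-Inertia Estimation under Smooth Disturbances for Almost Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that feedback based on the robust integral of the sign of the error (RISE) supplies its own excitation. The plant is a fully actuated mechanical system, such as the position or attitude loop of a multi-rotor UAV. Its inertia matrix and disturbances are unknown and time-varying, with two bounded derivatives. First, we prove that for almost every initial state of the plant and the integrator, the unmodified RISE loop never slides and its channels switch one at a time. Each switching reveals one column of the inverse inertia matrix. With exact measurements and the usual semi-global gain conditions, the tracking and estimation errors then decay exponentially, and a constant inertia matrix is determined exactly in finite time. No regressor, probing signal or exciting reference is needed. Next, under measurement noise of size $\varepsilon$, we show that the worst-case steady-state tracking error $\rho\le1$ and estimation error $\delta$ of any deterministic scheme with bounded steady-state input rate satisfy $\rho\gtrsim\varepsilon$, $\delta\gtrsim\varepsilon^{1/3}$ and $\rho\delta\gtrsim\varepsilon$. Finally, these bounds are attained up to constants for small $\varepsilon$. For diagonal inertia, fixed-gain RISE with hysteresis gives $\rho=O(\varepsilon^{2/3})$ and $\delta=O(\varepsilon^{1/3})$. For coupled inertia, high-gain RISE with staggered sign updates attains the whole trade-off.

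## I. INTRODUCTION

A multi-rotor UAV that carries a load must cope with unknown mass-inertia parameters and unknown wind. The two are hard to separate. At hover, extra weight looks like a downdraft. Along a prescribed trajectory, any error in the mass can be imitated by a smooth disturbance.

For tracking alone, no separation is needed. RISE feedback [2] rejects smooth disturbances with a continuous input. Its convergence is exponential [3], and an exponentially convergent design without velocity measurements is now available [4].

To estimate the load as well, Shi, Li and Dong [1] combined RISE feedback with the filtered-regressor estimator of [5]. They assume persistent excitation (PE), and their finite-time results place the estimation error in a residual set that depends on the disturbance. Recent robust finite-time estimators also leave an error that depends on the perturbation [6]. Glushchenko and Lastochkin [7], [8] obtain exact asymptotic estimates under an excitation condition and an independence condition on the disturbance. Oveissi and Goel [9] retain parameter convergence with a vanishing probing signal, for linear plants without disturbances.

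Two questions remain. The first is whether mass and inertia can be recovered exactly during exact tracking when the reference is uninformative, the disturbance is an arbitrary smooth signal, and the load changes in flight. The second is how much tracking accuracy this costs when the sensors are noisy.

Both are answered here by using the switchings of the RISE term as the experiment. A switching makes the derivative of the input jump, which a smooth disturbance cannot imitate. Learning from switching is an old idea, used in relay autotuning [10] and in estimation from pulse-width modulation ripple [11]. There the oscillation is sustained. In a RISE loop it decays, and coupled channels might stop switching or switch together. We prove that almost no solution does either. Fast switching of a single relay around a linear plant was analyzed in [12], [13]. Our argument for coupled nonlinear loops adapts Aizenman's method for showing that a flow avoids a thin set [14].

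The contributions, for plants and disturbances with two bounded derivatives, are as follows.

1. For almost every initial state, a bounded RISE loop switches forever in every channel, one channel at a time, and each switching determines a column of the inverse inertia matrix (Theorem 1). For fully actuated plants under the usual gain conditions, exact measurements give exponential tracking and exponential estimation of a time-varying inertia matrix (Theorem 2).
2. For time-varying mass and bounded noise, a lower bound links the steady-state tracking and estimation errors of all deterministic schemes with bounded input rate (Theorem 3).
3. For small noise, hysteresis alone brings fixed-gain RISE to the corner of this bound when the inertia is diagonal (Theorem 4). A high-gain staggered version attains the whole bound for coupled inertia (Theorem 5). These two results hold for every initial state in a prescribed ball.

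Section II gives the model, Section III the controllers and Section IV the estimators. Section V treats exact measurements, Section VI treats noise, and Section VII concludes.

## II. DYNAMIC MODEL

Let $|\cdot|$ be the Euclidean or spectral norm, and let $\iota_i$ be the $i$th coordinate vector. The plant is

$$M(t,q)\ddot q+f(t,q,\dot q)=u,\qquad q,u\in\mathbb R^n, \tag{1}$$

with $M$ and $f$ unknown. The position loop of [1] has $M=mI$ and $f=mg_0\iota_3+\Delta_1(t)$, where $g_0$ is the gravitational acceleration. Its attitude loop has $M=J$ and $f=\dot q\times J\dot q+\Delta_2(t)$. Here $m$ and $J$ may vary in time, $J$ need not be diagonal, and no parameterization is assumed.

**Assumption 1.** $M$ and $f$ are $C^2$. The matrix $M$ is symmetric with $m_-I\le M\le m_+I$, where $0<m_-<m_+$. For a positive nondecreasing function $L$, the function $f$ and all first and second partial derivatives of $M$ and $f$ are bounded by $L(|q|+|\dot q|)$.

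**Assumption 2.** The reference $q_d$ is $C^4$, and its derivatives of orders $0,\dots,4$ are bounded.

In particular, $q_d$ may be constant. Let $\mathcal P$ be the class of plants satisfying Assumption 1 with given $m_\pm$ and $L$. The input that tracks exactly is

$$u_d=M(t,q_d)\ddot q_d+f(t,q_d,\dot q_d).$$

Fix bounds $|\dot u_d|_\infty\le\xi_1$ and $|\ddot u_d|_\infty\le\xi_2$ that hold throughout $\mathcal P$.

The positive constants $c,C$ may change from line to line. In Section V-A they may depend on the solution. Elsewhere they depend only on $\mathcal P$, $q_d$, the fixed gains, the radius $R$ of the initial states and the rate bound $U$ of Section VI.

## III. CONTROL DESIGN

### A. RISE Controller

Define the tracking errors

$$\tilde q=q_d-q,\qquad e=\dot{\tilde q}+k_1\tilde q. \tag{2}$$

Let $y=e+\nu$ be the measured value of $e$. With positive gains $k,k_1,k_2,\beta$, the controller is

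$$u=ky+w,\qquad \dot w=kk_2y+\beta s. \tag{3}$$

In the *ideal loop*, $\nu=0$ and $s$ is measurable, with $s_i=\operatorname{sgn}e_i$ when $e_i\ne0$ and $s_i\in[-1,1]$ otherwise. This is the RISE feedback of [1], [2]. Solutions are absolutely continuous and include all Filippov solutions.

The error dynamics are

$$\dot{\tilde q}=e-k_1\tilde q,\qquad M\dot e=g(t,\tilde q,e)-u, \tag{4}$$

where $g=M(\ddot q_d+k_1e-k_1^2\tilde q)+f$. The function $g$ is $C^2$ and $g(t,0,0)=u_d$. The usual gain conditions are

$$k_1,k_2>\tfrac12,\qquad \beta>\xi_1+\xi_2/k_2. \tag{5}$$

### B. Interconnected Loops

Self-excitation will be proved for the ideal loop around the more general system

$$\dot\chi=\Phi(t,\chi,e,u),\qquad M(t,\chi)\dot e=g(t,\chi,e)-u. \tag{6}$$

Here $\Phi$ is $C^1$, the functions $M,g$ are $C^2$, and $M$ is invertible but need not be symmetric. These functions, their derivatives up to the stated orders, and $M^{-1}$ are bounded on bounded sets, uniformly in $t$. System (4) is the case $\chi=\tilde q$. The state $\chi$ may also contain smooth adaptive laws, filters and unactuated coordinates.

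Put $p=M^{-1}(g-ke-w)$ and $x=(\chi,e,p)$. The change of variables $(\chi,e,w)\mapsto x$ preserves null sets and bounded sets. In the ideal loop,

$$\dot e=p,\qquad \dot p=b(t,x)-\beta M^{-1}s, \tag{7}$$

where

$$b=M^{-1}\big(g_t+g_\chi\Phi+g_ep-(M_t+M_\chi\Phi)p-kp-kk_2e\big)$$

and $\Phi$ is evaluated at $u=g-Mp$. The function $b$ is $C^1$. It and its derivatives are bounded on bounded sets, uniformly in $t$.

### C. Relays for Noisy Measurements

When $\nu$ is continuous and $|\nu|_\infty\le\varepsilon$, one of two rules generates $s\in\{\pm1\}^n$. In both, $s_i(0)=\operatorname{sgn}y_i(0)$, with $\operatorname{sgn}0=1$.

**(H) Hysteresis.** The signal $s_i$ switches to $+1$ when $y_i$ reaches $2\varepsilon$, and to $-1$ when $y_i$ reaches $-2\varepsilon$.

**(S) Staggered sampling.** Fix $h>0$. At time $2jh$, $j=1,2,\dots$, only the channel $i\equiv j \pmod n$ is updated, by $s_i=\operatorname{sgn}y_i(2jh)$.

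## IV. PARAMETER ESTIMATION

Define the four-point difference

$$D_hv(t)=v(t+2h)-2v(t+h)+2v(t-h)-v(t-2h).$$

It annihilates constants and satisfies $|D_hv|\le6\sup|v|$. It is the forward second difference minus the backward one. Hence, if $\dot v$ is Lipschitz,

$$D_hv(t)=\int_0^h\!\!\int_0^h\big[\ddot v(t+a+a')-\ddot v(t-a-a')\big]\,da\,da'. \tag{8}$$

The estimator stores a matrix $\hat B$, initially $I$. After channel $i$ switches to the sign $\sigma$ at time $t_j$, its $i$th column is overwritten:

$$\hat B\iota_i\leftarrow-\frac{\sigma}{2\beta h^2}D_hy(t_j). \tag{9}$$

Let $\Pi$ be the Frobenius projection onto the convex set of symmetric matrices with spectrum in $[1/m_+,1/m_-]$. The three loops use (9) as follows.

- *Ideal loop.* List the switching times of all channels as $t_1<t_2<\cdots$. For $j\ge2$, apply (9) at time $t_{j+1}$ with $h=\frac12\min(t_j-t_{j-1},t_{j+1}-t_j)$. Set $\hat M=\Pi(\hat B)^{-1}$.
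- *Relay (H), for diagonal $M$.* Do the same for each channel separately, using only its own switching times and updating only $\hat B_{ii}$.
- *Relay (S).* Apply (9) at time $t_j+2h$ with the fixed $h$. With $Z(t)=\int_0^tu$, also update a matrix $\hat A$, initially $I$, by $\hat A\iota_i\leftarrow\sigma D_hZ(t_j)/(2\beta h^2)$. Set $\hat M=\Pi(\hat B\hat A^{-1})^{-1}$, using $I$ in place of $\hat A$ when it is singular.

All three estimators are causal and use no acceleration measurement.

**Property 1.** Under Assumption 1, $|\Pi(B)^{-1}-M|\le C|B-M^{-1}|$ for every matrix $B$. Indeed, $\Pi$ is nonexpansive, it fixes $M^{-1}$, and inversion is Lipschitz on its range.

## V. STABILITY ANALYSIS

### A. Self-Excitation

Sliding and simultaneous switching can occur only on the set

$$\Sigma=\bigcup_i\{e_i=p_i=0\}\ \cup\ \bigcup_{i\ne i'}\{e_i=e_{i'}=0\}.$$

This is a finite union of subspaces of codimension two. Let $d(x)$ be the distance from $x$ to $\Sigma$.

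**Lemma 1.** For almost every $x(0)$, the ideal loop around (6) has a unique maximal solution, and this solution never meets $\Sigma$. If it is bounded, then $d(x(t))\ge c\exp(-\Lambda t)$ for some $c,\Lambda>0$.

*Proof.* At a point outside $\Sigma$, at most one $e_i$ vanishes, and then $\dot e_i=p_i\ne0$. All solutions leaving the point therefore have the same constant $s$ for a short time, and solve the same $C^1$ equation. So a solution starting outside $\Sigma$ exists and is unique until it meets $\Sigma$ or becomes unbounded.

Fix an open ball $K$ centered at the origin. Let $T(x_0)$ be the first time at which the solution from $x_0\in K\setminus\Sigma$ meets $\Sigma$ or leaves $K$. For $l\in\mathbb N$, let $x^l$ be the solution obtained by setting $s_i=\tanh(le_i)$, and let $T^l(x_0)$ be its exit time from $K$.

The term $M^{-1}\tanh(le)$ occurs only in $\dot p$ and does not depend on $p$. The divergence of the smoothed vector field is therefore independent of $l$. Let $\kappa$ bound its absolute value on $K$. By Liouville's formula, the time-$t$ flow maps $\{T^l>t\}$ injectively into $K$ with Jacobian at least $\exp(-\kappa t)$. Define

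$$G_l(x_0)=\int_0^{T^l}\exp(-(\kappa+1)t)\,d(x^l(t))^{-3/2}\,dt.$$

A change of variables gives

$$\int_KG_l(x_0)\,dx_0\le\int_Kd(x)^{-3/2}\,dx<\infty, \tag{10}$$

because the codimension of $\Sigma$ exceeds $3/2$.

For $t<T(x_0)$, we claim that $x^l\to x$ uniformly on $[0,t]$. The curves $x^l$, stopped at $T^l$, are uniformly Lipschitz. Any subsequence has a further subsequence along which these curves converge uniformly, $\min(T^l,t)$ converges to some $t_*$, and the functions $\tanh(le^l_i)$ converge weak-$*$. The weak limit lies in $[-1,1]$ and equals the sign of the limiting $e_i$ wherever that is nonzero. The limit curve thus solves the ideal loop on $[0,t_*]$, and equals $x$ there by uniqueness. Since $x([0,t])$ is a compact subset of $K$, we get $T^l>t$ for large $l$. This proves the claim.

Fatou's lemma, first in $t$ and then in $x_0$, now shows with (10) that

$$G(x_0)=\int_0^{T}\exp(-(\kappa+1)t)\,d(x(t))^{-3/2}\,dt\le\liminf_lG_l(x_0)<\infty$$

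for almost every $x_0\in K$. Discard the exceptional sets for all balls of integer radius.

Inside $K$, the function $d(x(t))$ has a Lipschitz constant $L_K\ge1$. If the solution met $\Sigma$ inside $K$ at time $T$, then $d(x(t))\le L_K(T-t)$ and $G=\infty$. Hence it never meets $\Sigma$.

Finally, suppose that the solution stays in $K$ and that $d_0=d(x(t))\le1$. On $[t,t+d_0/L_K]$ the distance is at most $2d_0$, so

$$G\ge\exp(-(\kappa+1)(t+1))\,\frac{d_0}{L_K}(2d_0)^{-3/2}.$$

This gives the lower bound with $\Lambda=2(\kappa+1)$. ∎

**Theorem 1.** Consider the ideal loop around (6) with any positive gains. For almost every initial state $(\chi,e,w)(0)$, the solution is unique. If it is bounded, it has the following properties.

(i) Every zero of every $e_i$ is simple, and no two components vanish together. Consecutive switching times satisfy $t_{j+1}-t_j\ge c\exp(-\Lambda t_j)$.

(ii) Every channel switches in every interval of length greater than $2\sup_t|w|_\infty/\beta$.

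(iii) If channel $i$ switches to $\sigma$ at $t_j\ge2h$, and no other switching occurs in $(t_j-2h,t_j+2h)$, then

$$\Big|M(t_j,\chi(t_j))^{-1}\iota_i+\frac{\sigma}{2\beta h^2}D_he(t_j)\Big|\le Ch. \tag{11}$$

In particular, the limit $h\to0$ determines this column exactly.

*Proof.* Take a bounded solution covered by Lemma 1. The first sentence of (i) says that it avoids $\Sigma$. Suppose channel $i$ switches at $t_j$. If the next switching is in channel $i'\ne i$, then $|e_{i'}(t_j)|\le C(t_{j+1}-t_j)$. If it is in channel $i$, Rolle's theorem gives $|p_i(t_j)|\le C(t_{j+1}-t_j)$. In both cases $d(x(t_j))\le C(t_{j+1}-t_j)$, and Lemma 1 completes (i).

While $e_i$ has sign $\sigma$, equation (3) gives $\sigma\dot w_i\ge\beta$. This proves (ii).

Along the solution, $b$ and $M^{-1}$ are Lipschitz in time. By (7), for $0<a<2h$,

$$\ddot e(t_j+a)-\ddot e(t_j-a)=-2\beta\sigma M(t_j,\chi(t_j))^{-1}\iota_i+O(a).$$

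Substitution in (8) gives (11). ∎

*Remark 1.* Theorem 1 applies to an underactuated rigid-body multi-rotor. Let $q$ consist of altitude and the Euler angles $(\phi,\vartheta,\psi)$, and let $u$ consist of thrust and body torque. Then $M=\operatorname{diag}(m/(\cos\phi\cos\vartheta),JH)$, where the known matrix $H$ maps Euler rates to body rates. Put $q$, the horizontal states and the outer-loop states in $\chi$. Suppose the outer loop is smooth, and the command and its first two derivatives are $C^2$ functions of $(t,\chi)$ with the bounds required in (6). After smoothly saturating $\phi,\vartheta$ outside a compact subinterval of $(-\pi/2,\pi/2)$, the system has the form (6). Apart from a null set of initial states, every bounded flight within these limits therefore determines constant $m$ and $J$ in finite time. Boundedness of the cascade is a hypothesis here.

### B. Tracking and Estimation

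Return to the plant (1). Put $r=p+k_2e$, $z=(\tilde q,e,r)$ and

$$V=\tfrac12|\tilde q|^2+\tfrac12|e|^2+\tfrac12r^TMr+e^T(\beta s-\dot u_d).$$

For the ideal loop, the next lemma is the known exponential stability of RISE [3]. We include a proof because relay (H) is also needed.

**Lemma 2.** Let Assumptions 1 and 2 and (5) hold, and fix $R>0$. There are $V_0,R',k_*$ such that the following holds for each $k\ge k_*$ and some $\lambda>0$. Consider the ideal loop, with $\varepsilon=0$, or relay (H) with $\varepsilon\le\min(1,1/k)$. Let $|(\tilde q,e,u)(0)|\le R$. Then

$$c(|z|^2+|e|_1)-C\varepsilon\le V\le C(|z|^2+|e|_1). \tag{12}$$

Moreover, $V(0)\le V_0$, and $V\le V_0+1$ implies $|z|<R'$. While $|z|\le R'$,

$$\dot V\le-2\lambda V+C\varepsilon\quad\text{almost everywhere}. \tag{13}$$

In the ideal loop $V$ is locally absolutely continuous. Under (H) this holds between switchings, and each switching raises $V$ by at most $6\beta\varepsilon$.

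*Proof.* Under (H) we have $s_ie_i\ge-3\varepsilon$, so $s^Te\ge|e|_1-6n\varepsilon$. At a switching to $\sigma$,

$$\varepsilon\le\sigma e_i\le3\varepsilon. \tag{14}$$

These facts give the jump bound and (12), with constants independent of $k$. In the ideal loop $s^Te=|e|_1$. Its derivative is $s^T\dot e$ almost everywhere, since $\dot e_i=0$ almost everywhere on $\{e_i=0\}$.

Because $ke+w=u-k\nu$, the value $z(0)$ is bounded independently of $k$. Thus $V_0$ and $R'$ can be chosen before $k$.

We have $\dot e=p-kM^{-1}\nu$. Differentiating $Mr=g-ke-w+k_2Me$ gives

$$M\dot r=\dot u_d-\beta s-kr+N,\qquad |N|\le C_1|z|+C\varepsilon,$$

for $|z|\le R'$, where $C_1$ is independent of $k$. Here we used $g_t(t,0,0)=\dot u_d$. In $\dot V$, the terms $\pm r^T(\beta s-\dot u_d)$ cancel. With $c_0=\min(k_1,k_2)-\frac12$, this leaves

$$\dot V\le-c_0(|\tilde q|^2+|e|^2)-k|r|^2+C_2|r||z|-\big(k_2(\beta-\xi_1)-\xi_2\big)|e|_1+C\varepsilon,$$

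where $C_2$ is also independent of $k$. Take $k_*=c_0+C_2^2/(2c_0)$. Young's inequality and (5) give $\dot V\le-c(|z|^2+|e|_1)+C\varepsilon$. Together with (12), this proves (13). ∎

**Theorem 2.** Let Assumptions 1 and 2 and (5) hold, fix $R$, and take $k\ge k_*$. There are $C,\lambda,T>0$ such that, for every plant in $\mathcal P$ and almost every initial state with $|(\tilde q,e,u)(0)|\le R$, the ideal loop has a Lipschitz input and

$$|\tilde q(t)|+|\dot{\tilde q}(t)|+|\hat M(t)-M(t,q(t))|\le C\exp(-\lambda t),\qquad t\ge0. \tag{15}$$

The estimate $\hat f=u-\hat M\ddot q_d$ converges to $f(t,q,\dot q)$ at the same rate. If $M$ is constant, the signal $e$ on $[0,T]$ determines it exactly.

*Proof.* By Lemma 2, $|z|\le C\exp(-\lambda t)$. Hence $\dot u=kr+\beta s$ is bounded. Theorem 1 applies, and the constant in (11) is uniform because $x$ stays in a fixed ball. Also,

$$w-u_d=(g-u_d)-Mp-ke=O(\exp(-\lambda t)).$$

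While $e_i$ has sign $\sigma$, we have $\sigma(\dot w_i-\dot u_{d,i})\ge\beta-\xi_1>0$. So there is $C_1$ such that every channel switches in each interval $(t,t+C_1\exp(-\lambda t))$.

Put $\ell=C_1\exp(-\lambda(t-1))$, and choose $T\ge1$ so that $3\ell\le1$ for $t\ge T$. Each of the three consecutive intervals of length $\ell$ ending at $t$ contains a switching of every channel. Every switching in the middle interval has therefore been processed by time $t$. Thus each column of $\hat B(t)$ comes from a switching at $t_j\ge t-2\ell$, with $h\le\ell$.

Inequality (11) and the Lipschitz continuity of $M^{-1}$ give $|\hat B(t)-M(t,q(t))^{-1}|\le C\ell$. Property 1 proves (15) for $t\ge T$. Since $\hat M$ is bounded, enlarging $C$ covers $t<T$.

The claim about $\hat f$ follows from $f=u-M\ddot q$ and $\ddot q-\ddot q_d=O(|z|)$. For constant $M$, let $h\to0$ in (11) at one switching of each channel in $(0,T)$. ∎

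*Remark 2.* The exceptional set cannot be removed. If $z(0)=0$, then $q\equiv q_d$ and $u\equiv u_d$. The plant $(M+aI,\ f-a\ddot q_d)$ produces the same data, however exciting $q_d$ is.

*Remark 3.* The input cannot be as smooth as the disturbance. Suppose that, in a bounded run of any controller, $u$ has two bounded continuous derivatives. Then so does $\ddot q$. For small $a$, the plant $(M+aI,\ f-a\ddot q(t))$ satisfies Assumption 1 with slightly relaxed bounds and produces the same data.

## VI. ACCURACY UNDER MEASUREMENT NOISE

The difference step in Theorem 2 tends to zero, so that estimator needs exact data. Now let the measurements be $q+\nu_1$ and $\dot q+\nu_2$. The noises are arbitrary continuous functions with $k_1|\nu_1|_\infty+|\nu_2|_\infty\le\varepsilon$. Then $|\nu|_\infty\le\varepsilon$.

A *scheme* is any deterministic causal rule that produces $u$ and $\hat M$ from the measurements. It may depend on $\varepsilon$, $q_d$ and the plant class. It *achieves $(\rho,\delta)$ with rate bound $U$* if the following hold for every plant in the class and every initial state with $|(\tilde q,e)(0)|\le R$.

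- For every admissible noise, runs exist for all time, and each satisfies
$$\limsup_{t\to\infty}(|\tilde q|+|\dot{\tilde q}|)\le\rho,\qquad \limsup_{t\to\infty}|\hat M-M|\le\delta.$$
- When the noise is zero, $u$ is locally Lipschitz and $\operatorname{ess\,limsup}_{t\to\infty}|\dot u|\le U$.

In the RISE schemes below, $w(0)$ is chosen so that $u(0)=0$.

### A. Lower Bound

The proof hides a second trajectory inside the noise, as is done in lower bounds for differentiators [15].

**Theorem 3.** For every $U$ there is $c>0$ with the following property. If $0<\varepsilon,\rho\le1$ and a scheme achieves $(\rho,\delta)$ with rate bound $U$, then

$$\rho\ge c\varepsilon,\qquad \delta\ge c\varepsilon^{1/3},\qquad \rho\delta\ge c\varepsilon. \tag{16}$$

This holds even on the subclass of $\mathcal P$ with $M=m(t)I$ and $f=\Delta(t)$.

*Proof.* Run the scheme with $M=mI$, $m=(m_-+m_+)/2$, $f=0$, zero noise and zero initial error. Let $a>0$ be a small constant. Translating $q$ by a vector of length $a\varepsilon$, and cancelling the translation with $\nu_1$, gives another admissible run. Hence $2\rho\ge a\varepsilon$.

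Put $v=q-q_d$. For some $T\ge1$ and all $t\ge T-1$, we have $|v|+|\dot v|\le2\rho$ and, almost everywhere, $|v^{(3)}|\le C$. Interpolation gives $|\ddot v|\le C$. Set

$$\ell=\max\{\varepsilon^{1/3},\min(1,\varepsilon/\rho)\},$$

so that $\ell\le1$ and $\ell\min(\rho,\ell^2)\le\varepsilon$. Let $v_\ell$ be the convolution of $v$ with a fixed smooth even probability density, rescaled to have support in $[-\ell,\ell]$. Put $\zeta=v-v_\ell$. For $t\ge T$,

$$|\zeta|+|\dot\zeta|\le C\min(\rho,\ell^2),\qquad |\ddot\zeta|+|\ddot v_\ell|+|v_\ell^{(3)}|\le C,\qquad |v_\ell^{(4)}|\le C/\ell. \tag{17}$$

Let $\alpha$ be a smooth monotone function equal to $0$ for $t\le T$ and to $a\ell$ for $t\ge T+1$, with its first four derivatives bounded by $Ca\ell$. Define

$$\bar q=q+\alpha\zeta-2\int_0^t\dot\alpha\zeta,\qquad \bar m=\frac{m}{1+\alpha},\qquad \bar\Delta=\bar m\big[\alpha(\ddot q_d+\ddot v_\ell)+\ddot\alpha\zeta\big].$$

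Then $\dot{\bar q}=\dot q+\alpha\dot\zeta-\dot\alpha\zeta$ and

$$\ddot{\bar q}=\ddot q+\alpha\ddot\zeta-\ddot\alpha\zeta=(1+\alpha)\ddot q-\alpha(\ddot q_d+\ddot v_\ell)-\ddot\alpha\zeta.$$

Consequently $\bar m\ddot{\bar q}+\bar\Delta=m\ddot q=u$.

By (17), the $C^2$ norms of $\bar m-m$ and $\bar\Delta$ are at most $Ca$, and

$$|\bar q-q|+|\dot{\bar q}-\dot q|\le Ca\ell\min(\rho,\ell^2)\le Ca\varepsilon.$$

For small $a$, the plant $(\bar mI,\bar\Delta)$ lies in $\mathcal P$, and the noise $(q-\bar q,\dot q-\dot{\bar q})$ is admissible. The two runs have the same measurements, inputs and estimates. Their masses eventually differ by at least $ma\ell/2$, so $\delta\ge ma\ell/4$. Together with $2\rho\ge a\varepsilon$, this proves (16). ∎

### B. Fixed Gains with Hysteresis

The following result covers both loops of [1], whose inertia matrices are diagonal. Only the width of the relay depends on $\varepsilon$.

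**Theorem 4.** Fix the gains as in Theorem 2. For all sufficiently small $\varepsilon>0$, controller (3) with relay (H) achieves $(C\varepsilon^{2/3},C\varepsilon^{1/3})$, with rate bound $C$, on the plants in $\mathcal P$ with diagonal $M$.

*Proof.* While $|z|\le R'$, the computation leading to (7) gives

$$\dot e_i=p_i+O(\varepsilon),\qquad \dot p_i=b_i-\beta s_i/M_{ii}+O(\varepsilon). \tag{18}$$

Here $b_i$ is Lipschitz in time and $b_i=\dot u_{d,i}/M_{ii}+O(|z|)$. If every unit interval after $t_0$ contains at most $S$ switchings, Lemma 2 gives

$$V(t)\le\exp(-2\lambda(t-t_0))V(t_0)+C\varepsilon(1+S). \tag{19}$$

*Step 1: a first bound.* On an interval of length $T$, equation (18) shows that $e_i$ differs from an affine function by at most $C(T^2+\varepsilon T)$. By (14), at three consecutive switchings of channel $i$ the values of $e_i$ alternate in sign and have magnitude at least $\varepsilon$. These switchings must therefore span a time of at least $c\sqrt\varepsilon$.

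Thus $S\le C\varepsilon^{-1/2}$. For small $\varepsilon$, inequality (19) keeps $V\le V_0+1$, so the solution exists for all time with $|z|<R'$. By (12), eventually $|z|\le C\varepsilon^{1/4}$.

*Step 2: the relay sustains an oscillation.* Work after this transient and fix a channel $i$. While $s_i=\sigma$,

$$\sigma\dot p_i=-\mu+O(\varepsilon),\qquad \mu=\beta/M_{ii}-\sigma b_i.$$

Since $\beta>\xi_1$ and $\varepsilon$ is small, we have $c\le\mu\le C$ and $|\dot\mu|\le C$. Hence $\sigma p_i$ decreases at a rate bounded above and below. As $p_i$ is bounded, the channel switches forever.

Let $t_j$ now denote the switching times of this channel. Put

$$T_j=t_{j+1}-t_j,\qquad P_j=|p_i(t_j)|,\qquad Q_j=\max(P_j,P_{j+1}).$$

Then $T_j\le CQ_j\le C\varepsilon^{1/4}$. Let $\sigma$ be the value of $s_i$ on $(t_j,t_{j+1})$. By (14), $\sigma e_i$ falls by at least $2\varepsilon$ over this interval. So $\int\sigma p_i\le-2\varepsilon+C\varepsilon T_j<0$, and monotonicity gives $\sigma p_i(t_{j+1})<0$. The same argument on the previous interval gives $\sigma p_i(t_j)>0$. Thus $\sigma p_i$ passes from $P_j$ to $-P_{j+1}$, and

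$$cQ_j\le T_j\le CQ_j. \tag{20}$$

On this interval $|e_i|\le C(\varepsilon+Q_j^2)$. By (18), the energy $E=\frac12p_i^2+\mu\sigma e_i$ satisfies $\dot E=\dot\mu\sigma e_i+O(\varepsilon)$. It therefore changes by at most $CQ_j(\varepsilon+Q_j^2)$. Its second term is at least $c\varepsilon$ at $t_j$ and at most $-c\varepsilon$ at $t_{j+1}$. Since $Q_j$ is small, there are $c_1,C_1>0$ with

$$P_{j+1}^2-P_j^2\ge c_1\varepsilon-C_1Q_j^3. \tag{21}$$

Let $P_*=(c_1\varepsilon/(2C_1))^{1/3}$. There are two cases.

- If $Q_j\le P_*$, then $P_{j+1}^2\ge P_j^2+c_1\varepsilon/2$.
- If $Q_j>P_*$, then $P_{j+1}\ge P_*/2$. This is clear when $P_{j+1}=Q_j$. Otherwise $P_j=Q_j$, and (21) gives $P_{j+1}^2\ge Q_j^2(1-C_1Q_j)\ge Q_j^2/4$.

So $P_j$ reaches $P_*/2$ after finitely many steps and never falls below it again. By (20), eventually $T_j\ge c\varepsilon^{1/3}$.

*Step 3: accuracy.* After all channels have reached this regime, (19) applies with $S\le C\varepsilon^{-1/3}$. By (12), eventually

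$$|e|_1\le C\varepsilon^{2/3},\qquad |z|\le C\varepsilon^{1/3}.$$

The first bound and $\dot{\tilde q}=e-k_1\tilde q$ give the tracking claim. The second bound and (20) give $T_j\le C\varepsilon^{1/3}$. The step $h$ used by the estimator thus lies between $c\varepsilon^{1/3}$ and $C\varepsilon^{1/3}$.

On $[t_j-2h,t_j+2h]$, the signal $y_i$ differs by $O(\varepsilon)$ from a primitive of $p_i$. Equations (8) and (18) yield

$$-\frac{\sigma}{2\beta h^2}D_hy_i(t_j)=\frac1{M_{ii}(t_j,q(t_j))}+O\Big(h+\frac{\varepsilon}{h^2}\Big).$$

The error is $O(\varepsilon^{1/3})$, as is the age of each stored entry. Property 1 gives the estimation claim. For zero noise, $\dot u=kr+\beta s$ is bounded. ∎

Inequality (21) explains the exponent. The relay adds energy of order $\varepsilon$ per switching, while a half-period of length $T$ can remove at most order $T^3$. The balance $T\asymp\varepsilon^{1/3}$ is also the scale that minimizes $h+\varepsilon/h^2$. By Theorem 3, no scheme with this order of estimation error has a better order of tracking error.

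### C. Coupled Inertia and the Whole Trade-Off

**Theorem 5.** Let $k_1>0$ and $\beta>\xi_1$. There are $\gamma,h_0,C>0$ such that, whenever $0<\sqrt\varepsilon\le h\le h_0$, controller (3) with relay (S) and $k=k_2=\gamma/h$ achieves

$$\big(Ch^2,\ C(h+\varepsilon/h^2)\big)$$

on all of $\mathcal P$, with rate bound $C$. The constants do not depend on $h$ or $\varepsilon$.

*Proof.* Let $\gamma\le1$, $\tau=h/\gamma$ and $\zeta=\tau(w-u_d)$. Then $\varepsilon\le\gamma^2\tau^2$, and

$$\tau M\dot e=-e-\zeta-\nu+\tau(g-u_d),\qquad \tau\dot\zeta=y+\tau^2(\beta s-\dot u_d). \tag{22}$$

Constants are independent of $\gamma$ until it is fixed in Step 3. We then choose $h_0$ so that $\tau$ is sufficiently small and $\tau\le\gamma$.

*Step 1: tracking.* Put $X=(e,\zeta)$ and

$$W=\tfrac12e^TMe+\tfrac12|\zeta|^2+a\zeta^TMe.$$

For a small $a>0$ depending only on $m_\pm$, the function $W$ is comparable to $|X|^2$. The leading terms of (22) contribute

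$$-|e|^2+ae^TMe-a\zeta^Te-a|\zeta|^2\le-c|X|^2$$

to $\tau\dot W$. On any fixed bounded set of $(\tilde q,X)$, the other terms are at most $C|X|(\tau^2+\tau|\tilde q|+\tau|X|)$. For small $\tau$, therefore,

$$\tau\dot W\le-cW+C\sqrt W(\tau^2+\tau|\tilde q|). \tag{23}$$

The value $X(0)$ is bounded independently of $\tau$. While the state stays in the chosen set, (23) gives $W\le\max(W(0),1)$ for small $\tau$. Also $|\tilde q|\le\max(R,\sup|e|/k_1)$. Choosing the set larger than these bounds shows that the state never leaves it.

Now (23) gives $\limsup|X|\le C(\tau^2+\tau\limsup|\tilde q|)$, and (4) gives $\limsup|\tilde q|\le\limsup|X|/k_1$. Hence, using (22) for the derivatives, eventually

$$|\tilde q|+|e|+|\zeta|\le C\tau^2,\qquad |\dot e|+|\dot\zeta|\le C\tau. \tag{24}$$

This proves the tracking claim. For zero noise, $\dot u=\dot e/\tau+e/\tau^2+\beta s$ is eventually bounded by $C$. The remaining steps concern times after this transient.

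*Step 2: every channel switches.* Suppose $s_i=\sigma$ on an interval. Each point of the interval lies within $2nh$ of an earlier sample with $\sigma y_i\ge0$. By (24),

$$\sigma y_i\ge-2\varepsilon-Ch\tau\ge-C\gamma\tau^2.$$

For small $\gamma$, equation (22) then gives $\sigma\dot\zeta_i\ge(\beta-\xi_1)\tau/2$. Since $|\zeta|\le C\tau^2$, the interval has length at most $C\tau$.

*Step 3: estimation.* Let channel $i$ switch to $\sigma$ at $t_j$. By construction, no other switching occurs in $(t_j-2h,t_j+2h)$. We have

$$\frac{d}{dt}(u-\nu/\tau)=\dot e/\tau+y/\tau^2+\beta s.$$

On this interval, $e$ and $\zeta$ vary by $O(h\tau)$, the matrix $M^{-1}$ varies by $O(h)$, and $g-u_d=O(\tau^2)$. By (22), the sum $\dot e/\tau+y/\tau^2$ varies by $O(\gamma+\varepsilon/\tau^2+\tau)=O(\gamma)$. The term $\nu/\tau$ contributes $O(\varepsilon h/\tau)=O(\gamma h^2)$ to $D_hZ$. Thus (8) gives

$$\frac{\sigma}{2\beta h^2}D_hZ(t_j)=\iota_i+O(\gamma).$$

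Fix $\gamma$ so small that Step 2 holds and, eventually, $|\hat A-I|\le\frac12$.

Write $M_j=M(t_j,q(t_j))$. On the same interval, (4) and (24) give $M_j\dot e=u_d-u+O(h^2)$. Integrate and apply $D_h$. Since $\ddot u_d$ is bounded, (8) gives $D_h\int u_d=O(h^3)$. Therefore

$$M_jD_hy(t_j)=-D_hZ(t_j)+O(h^3+\varepsilon).$$

In particular, the columns of $\hat B$ are bounded. By Step 2 their age is $O(h)$, so

$$M(t,q(t))\hat B(t)=\hat A(t)+O(h+\varepsilon/h^2).$$

Multiplying by $M^{-1}$ on the left and $\hat A^{-1}$ on the right, and applying Property 1, completes the proof. ∎

**Corollary 1.** For a sufficiently large fixed $U$ and small $\varepsilon$, the inequalities (16) describe, up to constant factors, exactly the pairs $(\rho,\delta)$ with $\rho\le1$ that are achievable on $\mathcal P$.

*Proof.* Necessity is Theorem 3. Given $\varepsilon\le\rho\le1$, apply Theorem 5 with $h=\min(\sqrt\rho,\varepsilon^{1/3})$. The tracking error is at most $C\rho$, and the estimation error is at most $C\max(\varepsilon^{1/3},\varepsilon/\rho)$. ∎

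## VII. CONCLUSION

For fully actuated plants with two bounded derivatives, the switching that lets RISE reject a disturbance also separates that disturbance from the inertia. With exact measurements and the usual gains, this gives exponential tracking and estimation from almost every initial state in the design region, without PE. Under bounded noise, the steady-state trade-off between the two tasks is determined up to constants, and two variants of RISE attain it in the cases stated above.

The analysis assumes ideal actuators and does not prove stability of the underactuated position-attitude cascade. The high gains of Theorem 5 can produce large transient inputs. Whether fixed gains attain the corner of Theorem 4 for coupled inertia remains open.
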